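\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\vol}{vol}

\title[Sharp sufficient optimality conditions]{Sharp sufficient optimality
conditions for state-linear optimal control problems with several delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the control delays for which a pointwise maximality condition
guarantees optimality in state-linear problems with cost convex in the state.
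The data are measurable in time and the delayed times are increasing
bi-Lipschitz functions. The worst error of a control that cannot be improved
at $q$ instants simultaneously equals, up to the factor $k+1$ for $k$ control
delays, a splitting number of the graph generated by these delays. Hence
maximality on all finite sets of instants is sufficient for every such problem
if and only if this graph is hyperfinite. This holds for all piecewise affine
delays, and fails for a pair of analytic, nearly constant ones. For
incommensurable constant delays of rational rank $d+1$ and a long enough time
interval, the worst error has exact order $q^{-1/d}$. For constant delays and
a Hamiltonian with bounded mixed derivatives in the controls, we also give a
test of finite order that certifies exact optimality.
\end{abstract}

\maketitle

% -------------------------------

\section{Introduction}

In many biological, mechanical and economic models, a decision acts on the
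system several times, after different delays. Without delays, Pontryagin's
conditions are sufficient as soon as the dynamics are linear and the cost is
convex in the state, with the control entering through separate terms
\cite[Section~5.2, Theorem~5]{Lee}. This classical theorem asks for no
convexity in the control, and its maximality condition is a finite-dimensional
problem at each instant. We study how far these two features survive when the
control is delayed.

Lemos-Pai\~ao, Silva and Torres \cite{LST} (see also \cite{Survey}) state such
a theorem for one constant delay in the state and one in the control, the two
being commensurable. They use the reduction to a non-delayed problem found in
\cite{Gollmann,Guinn}, and their condition varies the control at one instant.
Their theorem is correct when the cost does not couple the current and delayed
controls, as in their example. It fails in the generality stated: see
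Remark~\ref{rem:counter}. One has to vary the control at several instants at once.

Kharatishvili and Tadumadze \cite{KT} prove a maximum principle for variable
and distributed control delays, and its sufficiency for a quasi-linear problem.
Necessary conditions for incommensurable control delays are due to Matveev
\cite{Matveev1} and to Boccia and Vinter \cite{BV}, the latter building on
Warga and Zhu \cite{WZ}. The condition of \cite{BV} has integral form. Such a
condition is sufficient for the problems considered here, by a standard
computation (Lemma~\ref{lem:integral}). However, it is itself a non-convex
maximization problem over a function space.

The work closest to ours is by Beklaryan \cite{Bek1,Bek2}. His
\emph{strong pointwise maximum principle} is a family of finite-dimensional
problems, indexed by time and by the length of words in the group generated by
the deviations of the argument. It follows from the integral principle, and he
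studies the converse in terms of a combinatorial condition on that group.
Matveev \cite{Matveev2} shows that pointwise and integral principles are not
equivalent in general. Thus the multi-point condition and its necessity are not
new. We also claim no priority for its qualitative sufficiency with constant
delays, or for the bare fact that sufficiency can fail; the full texts of
\cite{Bek1,Bek2,Matveev2} were not available to us.

Our contribution is an exact criterion, together with sharp estimates at every
finite order. To $k$ control delays we associate a number $\beta(q)$: the
infimum of the amounts of time that must be removed to break the interactions
into groups of at most $q$ instants. We prove the following for increasing
bi-Lipschitz delayed times and data measurable in time.
\begin{enumerate}
\item The $q$-point condition is sufficient for all problems with the given
delays if and only if $\beta(q)=0$, including for $q=\infty$. With the coupling
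normalized, its worst error lies between $\beta(q)$ and $(k+1)\beta(q)$
(Theorem~\ref{thm:main}). The state delays play no role.

\item We have $\beta(\infty)=0$ for a single delay and for any piecewise affine
delays, but not for two explicit analytic delays arbitrarily close to $1$ and
$2$. For constant delays of rational rank $d+1\ge2$, the number $\beta(q)$ has
exact order $q^{-1/d}$, provided the time interval is at least as long as the
smallest delay plus the largest (Theorem~\ref{thm:delays}).

\item For constant delays and a Hamiltonian with bounded mixed differences, a
condition of finite order with an explicit margin implies exact optimality.
When the final state is free, it detects every minimizer with global quadratic
growth (Theorem~\ref{thm:finite}).
\end{enumerate}

Several tools come from other fields. Comparing two configurations block by
block is usual for ground states in statistical mechanics (see, e.g.,
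\cite{Suto}), and Theorem~\ref{thm:finite} is in the spirit of the finite-size
criteria of \cite{DS}. Splitting numbers of measure-preserving graphs, their
fractional relaxation and its dual are studied by Lov\'asz \cite{Lovasz}. We
combine this duality with the rounding method of Kleinberg and Tardos
\cite{KlT}, in the form with exponential clocks used in \cite{BNS}. That free
groups near the identity destroy hyperfiniteness is an idea of Carri\`ere and
Ghys \cite{CG}.

Section~\ref{sec:problem} states the problem and recalls the integral
condition. Section~\ref{sec:multi} introduces the multi-point condition and
$\beta$. The three theorems are proved in Section~\ref{sec:main}.
Section~\ref{sec:example} solves a non-convex problem with three
incommensurable delays, and Section~\ref{sec:conclusion} concludes.

% -------------------------------

\section{State-linear optimal control problem with several delays}
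\label{sec:problem}

Let $I=[a,b]$. A \emph{lag} is a map $\sigma:I\to\R$ such that $\sigma(t)\le t$
and, for some $K\ge1$,
\[
K^{-1}(t'-t)\le\sigma(t')-\sigma(t)\le K(t'-t),\qquad a\le t\le t'\le b.
\]
The corresponding delay is $t-\sigma(t)$. Fix state lags
$\rho_1,\dots,\rho_{k'}$ and control lags $\sigma_1,\dots,\sigma_k$, with a
common $K$, and put $\rho_0(t)=\sigma_0(t)=t$.

\begin{notation}
We write
\[
\langle x\rangle(t)=\big(x(\rho_j(t))\big)_{j=0}^{k'},\qquad
[u](t)=\big(u(\sigma_i(t))\big)_{i=0}^{k}.
\]
The Lebesgue measure, cardinality and indicator function of a set $B$ are
$|B|$, $\#B$ and $\chi_B$. The norm of $L^2(I)$ is $\|\cdot\|$.
\end{notation}

Problem $(P)$ is
\[
\min\ \ C[u]=\int_a^b f^0(t,\langle x\rangle(t))+g^0(t,[u](t))\,dt
\]
subject to
\begin{equation}
\label{eq:system}
\dot x(t)=\sum_{j=0}^{k'}A_j(t)x(\rho_j(t))+g(t,[u](t)),\qquad u(t)\in\Omega,
\end{equation}
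with $x=\varphi$ for $t\le a$, $u=\psi$ for $t<a$, and $x(b)\in\Pi$.
The next assumption is part of the definition of $(P)$.

\begin{assump}
\label{assump}
The set $\Omega\subseteq\R^m$ is nonempty and $\Pi\subseteq\R^n$ is convex.
The functions $A_j$, $\varphi$, $\psi$ are bounded and Borel, and $\psi$ has
values in $\Omega$. The function $f^0(t,y)$ is convex and differentiable in
$y=(y_0,\dots,y_{k'})$. The functions $f^0$, $\partial_{y_j}f^0$, $g^0$, $g$
are Borel in $t$, continuous in the other variables, and bounded on bounded sets.
\end{assump}

\begin{definition}
A \emph{control} is a bounded Borel map $u:I\to\Omega$, extended by $\psi$.
It is \emph{admissible} if its response satisfies $x(b)\in\Pi$. An
\emph{adjoint function} of an admissible control $u^*$, with response $x^*$,
is a Lipschitz row vector $\eta$ that solves the \emph{adjoint system}
\begin{equation}
\label{eq:adjoint}
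\dot\eta(t)=\sum_{j:\,t\le\rho_j(b)}(\rho_j^{-1})'(t)
\Big\{\partial_{y_j}f^0(\theta,\langle x^*\rangle(\theta))
-\eta(\theta)A_j(\theta)\Big\}_{\theta=\rho_j^{-1}(t)}
\end{equation}
and satisfies the \emph{transversality condition} $\eta(b)(z-x^*(b))\ge0$ for
all $z\in\Pi$.
\end{definition}

If $\Pi=\R^n$, then $\eta(b)=0$. In this case $\eta$ exists and is unique,
since \eqref{eq:adjoint} is a linear retarded equation in reversed time.
Given $u^*$ and $\eta$, we set
\[
H(t,w)=\eta(t)g(t,w)-g^0(t,w),\qquad \HH[u]=\int_a^bH(t,[u](t))\,dt,
\]
where $w=(w_0,\dots,w_k)$. If $v$ is defined on $B\subseteq I$, then $v_B$
denotes the function equal to $v$ on $B$ and to $u^*$ elsewhere.

\begin{lemma}
\label{lem:integral}
Every admissible $u$ satisfies $C[u]-C[u^*]\ge\HH[u^*]-\HH[u]$. If $\Pi=\R^n$
and $u$ is fixed, then, for Borel sets $B$ with $|B|\to0$,
\[
C[u_B]-C[u^*]=\HH[u^*]-\HH[u_B]+o(|B|).
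\]
\end{lemma}

\begin{proof}
Let $\xi=x-x^*$, which vanishes for $t\le a$. Integrate $(\eta\xi)'$ over $I$
and substitute $t=\rho_j(\theta)$ in the $j$th term of \eqref{eq:adjoint}. The
terms containing $A_j$ cancel, and
\[
\eta(b)\xi(b)=\int_a^b\partial_yf^0(t,\langle x^*\rangle)\langle\xi\rangle
+\eta\,\{g(t,[u])-g(t,[u^*])\}\,dt.
\]
Therefore
\begin{equation}
\label{eq:identity}
C[u]-C[u^*]=\HH[u^*]-\HH[u]+\eta(b)\xi(b)+R,
\end{equation}
where $R$ is the integral of $f^0(t,\langle x\rangle)-f^0(t,\langle x^*\rangle)
-\partial_yf^0(t,\langle x^*\rangle)\langle\xi\rangle$. The last two terms of
\eqref{eq:identity} are nonnegative, which gives the first claim. Dominated
convergence gives $R=o(\|\xi\|_\infty)$. Finally, $[u_B]=[u^*]$ outside a set
of measure at most $(k+1)K|B|$, so Gronwall's inequality gives
$\|\xi\|_\infty=O(|B|)$ for the control $u_B$.
\end{proof}

% -------------------------------

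\section{Multi-point maximality condition}
\label{sec:multi}

At time $\theta\in I$, the problem reads the unknown control on the set
\[
e(\theta)=\{\sigma_0(\theta),\dots,\sigma_k(\theta)\}\cap I,
\]
which contains $\theta$. The \emph{delay graph} has vertex set $I$, and two
distinct instants are adjacent if some $e(\theta)$ contains both. Its degrees
are at most $k(k+1)$. We call its components \emph{orbits} and its nonempty
finite connected sets \emph{clusters}. For $B\subseteq I$, components of $B$
are those of the induced graph, and
\[
\partial B=\{\theta\in I:\ e(\theta)\text{ meets both }B\text{ and }I\setminus B\}.
\]
Each $e(\theta)$ meets at most one component of $B$.

A \emph{word} is a finite composition of the maps
$\sigma_i:\sigma_i^{-1}(I)\to I$ and their inverses. There are countably many
words, each is bi-Lipschitz on an interval, and the orbit of $t$ consists of
its images under words. In particular, the orbits meeting a null set form a
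null set. We discard the orbits that contain an endpoint of the domain of a
word, a point where a word is not differentiable, or a point where two words
agree but have different derivatives. Points of the last kind are countable in
number, so we have discarded a Borel null set. On the remaining orbits the
\emph{weights}
\[
J_t(\theta)=\gamma'(t),\qquad \gamma\text{ any word with }\gamma(t)=\theta,
\]
are well defined, and $J_t(\theta)=J_t(t')J_{t'}(\theta)$. Adjacent points have
weights in a ratio at most $K^2$. For constant delays all weights are $1$.

Let $\Phi(t,\theta)$ be a bounded Borel function that vanishes when the graph
distance from $t$ to $\theta$ exceeds some constant. Then
\begin{equation}
\label{eq:transport}
\int_I\sum_\theta J_t(\theta)\Phi(t,\theta)\,dt
=\int_I\sum_t\Phi(t,\theta)\,d\theta.
\end{equation}
To see this, split the set where $\Phi\ne0$ into finitely many disjoint Borel
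parts of graphs of words $\gamma$, and substitute $\theta=\gamma(t)$ on each.

For a finite subset $F$ of the orbit of $t$ and for $v:F\to\Omega$, put
\[
\Delta_t(F,v)=\sum_{\theta:\,e(\theta)\cap F\ne\emptyset}J_t(\theta)
\big\{H(\theta,[u^*](\theta))-H(\theta,[v_F](\theta))\big\}.
\]
This finite sum is additive over the components of $F$.

\begin{definition}
Let $q\in\N\cup\{\infty\}$ and $\kappa\ge0$. The pair $(u^*,\eta)$ satisfies
the \emph{$q$-point maximality condition} $(M_q)$ \emph{with margin} $\kappa$
if, for almost all $t\in I$,
\begin{equation}
\label{eq:Mq}
\Delta_t(F,v)\ge\kappa\sum_{\theta\in F}J_t(\theta)|v(\theta)-u^*(\theta)|^2
\end{equation}
for every cluster $F\ni t$ with $\#F\le q$ and every $v:F\to\Omega$. If no
margin is mentioned, then $\kappa=0$.
\end{definition}

For the problem of \cite{LST}, condition $(M_1)$ is the maximality condition
used there.

\begin{definition}
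Given a Borel set $Z\subseteq I$, join two instants when both belong to some
$e(\theta)$ with $\theta\notin Z$. The components of the resulting graph are
the \emph{pieces} of $Z$. The \emph{splitting numbers} of the control lags are
\[
\beta(q)=\inf\{|Z|:\ \text{every piece of $Z$ has at most $q$ points}\},
\qquad q\in\N,
\]
and $\beta(\infty)=\inf_q\beta(q)$. The delay graph is \emph{hyperfinite} if
$\beta(\infty)=0$.
\end{definition}

Suppose that $\mathcal P$ is a Borel partition of a Borel set $B$ into clusters
of bounded size. Let $S$ be a Borel set with exactly one point in each of them,
and let $P_t\in\mathcal P$ contain $t$. By \eqref{eq:transport}, for every
control $u$ and every bounded Borel function $\phi$,
\begin{align}
\int_S\Delta_t(P_t,u)\,dt
&=\int_I\sum_{P\in\mathcal P}
\big\{H(\theta,[u^*](\theta))-H(\theta,[u_P](\theta))\big\}\,d\theta,
\label{eq:pack}\\
\int_S\sum_{\theta\in P_t}J_t(\theta)\phi(\theta)\,dt
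&=\int_B\phi(\theta)\,d\theta.
\label{eq:pack2}
\end{align}
If $\mathcal P$ consists of the components of $B$, then the right-hand side of
\eqref{eq:pack} is $\HH[u^*]-\HH[u_B]$.

We call a Borel set \emph{$q$-sparse} if its components have at most $q$
points, and \emph{$\infty$-sparse} if it is $q$-sparse for some finite $q$.

\begin{lemma}
\label{lem:local}
If $(M_q)$ with margin $\kappa$ fails, then there are a control $u$, a constant
$c>0$ and $q$-sparse sets $B$ of arbitrarily small positive measure such that
\[
\HH[u^*]-\HH[u_B]\le\kappa\|u_B-u^*\|^2-c|B|.
\]
\end{lemma}

\begin{proof}
By continuity, it suffices to test \eqref{eq:Mq} with values in a countable
dense subset of $\Omega$. Hence there are a finite $q'\le q$, words
$\gamma_1=\mathrm{id},\gamma_2,\dots,\gamma_{q'}$, values
$v_1,\dots,v_{q'}\in\Omega$, a number $c'>0$ and a Borel set $S$ with $|S|>0$
with the following property. For $t\in S$, the points $\gamma_j(t)$ are
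distinct and form a cluster $F_t$, and the values $v(\gamma_j(t))=v_j$ violate
\eqref{eq:Mq} by at least $c'$.

Only finitely many $t'\ne t$ lie within graph distance $2q'$ of $t$. After
shrinking $S$, there is $\varepsilon>0$ such that $|t'-t|>\varepsilon$ for all
$t\in S$ and all these $t'$. Shrink $S$ again, keeping $|S|>0$, so that its
diameter is less than $\varepsilon$. The clusters $F_t$, $t\in S$, are now
pairwise disjoint and non-adjacent. Let $u=v_j$ on $\gamma_j(S)$ and $u=u^*$
elsewhere. For a Borel set $S'\subseteq S$, the set $B=\bigcup_j\gamma_j(S')$
has components $F_t$, $t\in S'$. Also $|S'|\le|B|\le c''|S'|$, with $c''$
independent of $S'$. Now \eqref{eq:pack} and \eqref{eq:pack2} give the claim
with $c=c'/c''$.
\end{proof}

% -------------------------------

\section{Main results}
\label{sec:main}

We say that the \emph{coupling is at most} $\omega<\infty$ if, on
$I\times\Omega^{k+1}$,
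\[
H(t,w)=\sum_{i=0}^kH_i(t,w_i)+\tilde H(t,w)\qquad\text{with }0\le\tilde H\le\omega.
\]
Such an $\omega$ exists whenever $\Omega$ is bounded.

\begin{theorem}
\label{thm:main}
Fix the state and control lags, and let $q\in\N\cup\{\infty\}$.
\begin{enumerate}
\item Let $u^*$ be an admissible control of $(P)$ that satisfies $(M_q)$ with
some adjoint function. If $\beta(q)=0$, then $u^*$ is optimal. For any value of
$\beta(q)$, if the coupling is at most $\omega$, then
\[
C[u^*]\le\inf C+(k+1)\,\omega\,\beta(q).
\]

\item There are a problem $(P)$ with these lags, $\Omega=\{0,1\}$ and $\Pi=\R$,
and a control $u^*$ satisfying $(M_q)$ with coupling at most $1$, such that
\[
C[u^*]\ge\inf C+\beta(q).
\]

\item If $\Pi=\R^n$, then every optimal control of $(P)$ satisfies $(M_\infty)$.
\end{enumerate}
In particular, $(M_q)$ is a sufficient optimality condition for all problems
$(P)$ with the given lags if and only if $\beta(q)=0$.
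\end{theorem}

\begin{proof}
(1) It suffices to treat finite $q$, as the bounds below pass to the limit. Fix
an admissible $u$ and a Borel set $Z$ whose pieces have at most $q$ points. The
pieces are clusters and partition $I$. Apply \eqref{eq:pack} to them, with $S$
the set of their least elements. The left-hand side is nonnegative, so
\[
\HH[u]-\HH[u^*]\le\int_ID(\theta)\,d\theta,
\]
where, if $P_1,\dots,P_j$ are the pieces meeting $e(\theta)$,
\[
D(\theta)=H(\theta,[u])-H(\theta,[u_{P_1}])
+\sum_{i=2}^j\big\{H(\theta,[u^*])-H(\theta,[u_{P_i}])\big\}.
\]
Here $j\le k+1$. If $\theta\notin Z$, then $j=1$ and $D(\theta)=0$. Since $u$,
$u^*$ and $\psi$ are bounded, $D$ is bounded by a constant independent of $Z$
and $q$. Thus $\beta(q)=0$ gives $\HH[u]\le\HH[u^*]$.

The terms $H_i(\theta,w_i)$ cancel in $D(\theta)$, because $\sigma_i(\theta)$
either lies in exactly one piece or precedes $a$. If the coupling is at most
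$\omega$, then $D\le(k+1)\omega$, and so
$\HH[u]-\HH[u^*]\le(k+1)\omega\beta(q)$. Both claims now follow from
Lemma~\ref{lem:integral}.

(2) We first construct a Borel function $p:I\to[0,1]$ such that
\begin{equation}
\label{eq:p}
\int_Ip\ge\beta(q),\qquad \int_Bp\le|\partial B|
\quad\text{for every $q$-sparse $B$}.
\end{equation}
For $\phi\in L^1(I)$, define
\[
\Psi(\phi)=\inf\Big\{\sum_j\lambda_j|\partial B_j|
+\int_I\Big(\phi-\sum_j\lambda_j\chi_{B_j}\Big)^+\Big\},
\]
the infimum being over finite, possibly empty, families of numbers
$\lambda_j>0$ and $q$-sparse sets $B_j$. This functional is sublinear, and
$0\le\Psi(\phi)\le\int_I\phi^+$. By the Hahn--Banach theorem, some linear
functional is dominated by $\Psi$ and takes the value $\Psi(1)$ at $1$. It has
the form $\phi\mapsto\int_Ip\phi$ with $0\le p\le1$. For $q$-sparse $B$ we have
$\int_Bp\le\Psi(\chi_B)\le|\partial B|$. It remains to show that
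$\Psi(1)\ge\beta(q)$.

Fix a family $(\lambda_j,B_j)$. Order its members at random, by increasing
values of independent exponential variables with rates $\lambda_j$. Colour each
instant with the index of the first set that contains it, and leave it
uncoloured if there is none. Let $Z$ be the set of $\theta$ for which
$e(\theta)$ contains an uncoloured point or two different colours. A piece of
$Z$ with more than one point is a connected subset of one $B_j$. Hence
$|Z|\ge\beta(q)$ for every ordering. This also holds for $q=\infty$, because
the family is finite. Put
\[
X(\theta)=\sum_{j:\,\theta\in\partial B_j}\lambda_j,\qquad
Y(\theta)=\sum_{j:\,B_j\cap e(\theta)\ne\emptyset}\lambda_j.
\]
If the first set that meets $e(\theta)$ contains it, then $\theta\notin Z$. So
$\theta\in Z$ has probability at most $X/Y$ when $Y>0$. Since $X\le Y$,
\[
\frac XY=X+\frac XY(1-Y)\le X+(1-Y)^+.
\]
The last expression also bounds the probability when $Y=0$. As
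$Y\ge\sum_j\lambda_j\chi_{B_j}$, integration gives
\[
\beta(q)\le\mathbb E|Z|\le\sum_j\lambda_j|\partial B_j|
+\int_I\Big(1-\sum_j\lambda_j\chi_{B_j}\Big)^+.
\]
This proves \eqref{eq:p}.

Now take $\Omega=\{0,1\}$, the data
\begin{equation}
\label{eq:trivial}
n=m=1,\quad A_j=0,\quad g=0,\quad\varphi=0,\quad\psi=0,\quad f^0=y_0,\quad\Pi=\R,
\end{equation}
and
\[
g^0(t,w)=\max_{i:\,\sigma_i(t)\ge a}|w_i-w_0|-p(t)w_0.
\]
Then $H=-g^0$, the coupling is at most $1$, and
$C[\chi_B]=-\HH[\chi_B]=|\partial B|-\int_Bp$. Let $u^*=0$. If $B$ is
$q$-sparse, then every $u_B$ is the indicator of a $q$-sparse set, so
$\HH[u_B]\le0=\HH[u^*]$. By Lemma~\ref{lem:local}, $u^*$ satisfies $(M_q)$. On
the other hand, $C[u^*]-C[\chi_I]=\int_Ip\ge\beta(q)$.

(3) If $(M_\infty)$ fails, then Lemmas~\ref{lem:integral} and~\ref{lem:local}
give $C[u_B]-C[u^*]\le-c|B|+o(|B|)$ for sets $B$ of arbitrarily small positive
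measure. Thus $u^*$ is not optimal.
\end{proof}

The cost in item (2) is only measurable in time. Our explicit counterexamples
are autonomous and polynomial. For $\delta>0$, let $(P_\delta)$ be the problem
with data \eqref{eq:trivial} and
\[
\Omega=[-1,1],\qquad g^0(w)=-w_0(\delta+w_1+\dots+w_k).
\]
Its coupling is at most $2k$. The constant control $-1$ is never optimal, since
\begin{equation}
\label{eq:gap}
C[-1]-C[1]=2\delta(b-a).
\end{equation}

\begin{remark}
\label{rem:counter}
Consider $(P_{1/2})$ on $[0,4]$, with one state delay and one control delay,
both equal to $1$. Let $u^*=-1$, so that $\eta(t)=t-4$. In $(M_1)$, the value
at time $t$ is multiplied by
\[
\tfrac12+u^*(t-1)+u^*(t+1)\chi_{[0,3]}(t)\le-\tfrac12.
\]
So $u^*$ meets all hypotheses of the main theorem of \cite{LST}, and yet it is
not optimal. The proof in \cite{LST} derives the one-point condition from the
maximality condition of the augmented problem, whereas the opposite implication
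is needed. When $g^0(t,w_0,w_1)$ is a function of $(t,w_0)$ plus a function of
$(t,w_1)$, the problem of \cite{LST} has coupling $0$. In that case
Theorem~\ref{thm:main} confirms the result, without commensurability.
\end{remark}

We now estimate the splitting numbers.

\begin{theorem}
\label{thm:delays}
The following statements hold.
\begin{enumerate}
\item If $k=1$, then $\beta(q)\le(b-a)/q$. If $\sigma_1(t)=t-s$ with $s>0$,
then $\beta(q)=0$ exactly when $q\ge(b-a)/s$.

\item If all control lags are piecewise affine, then $\beta(\infty)=0$.

\item Let $\sigma_i(t)=t-s_i$, where $s_1,\dots,s_k>0$ span a space of
dimension $d+1$ over $\mathbb Q$. If $d=0$, then $\beta(q)=0$ for some finite
$q$. If $d\ge1$, then $\beta(q)\le c_1q^{-1/d}$ for all $q\in\N$. If moreover
$b-a\ge\min_is_i+\max_is_i$, then
\[
c_2\,q^{-1/d}\le\beta(q)\le c_1\,q^{-1/d},\qquad q\in\N.
\]
Here $c_1,c_2>0$ depend only on the delays and on $b-a$.

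\item Let $I=[0,7]$, $k=2$, and, for a transcendental $\varepsilon\in(0,1/2)$,
\[
\sigma_1(t)=t-1,\qquad
\sigma_2(t)=t-2+\frac4\pi\arctan
\frac{\varepsilon\sin(\pi t/2)}{1-\varepsilon\cos(\pi t/2)}.
\]
Then $\beta(\infty)>0$. For small $\delta>0$, the non-optimal control $u^*=-1$
of $(P_\delta)$ satisfies $(M_\infty)$.
\end{enumerate}
\end{theorem}

The lower bounds rest on two lemmas. For a finite subset $F$ of an orbit, let
$\vol F=\sum_{\theta\in F}J_t(\theta)$, where $t$ is a fixed point of reference
in that orbit. Ratios of volumes do not depend on $t$.

\begin{lemma}
\label{lem:test}
Let $\sigma_i(t)<t$ for all $i\ge1$ and $t\in I$, and let $\delta>0$,
$\kappa\ge0$, $q\in\N\cup\{\infty\}$. Suppose that, in the orbit of almost
every point, all finite sets $F$ with $\#F\le q$ satisfy
$\vol\partial F\ge(\delta+2\kappa)\vol F$. Then $u^*=-1$ satisfies $(M_q)$ with
margin $\kappa$ in $(P_\delta)$, and
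\[
\beta(q)\ge\frac{\delta(b-a)}{k(k+1)}.
\]
\end{lemma}

\begin{proof}
The left-hand side of \eqref{eq:Mq} minus the right-hand side is concave in
each $v(\theta)$ separately. Its minimum is therefore attained with $v=1$ on
some $F'\subseteq F$ and $v=-1$ on $F\setminus F'$. For this $v$, the term of
$\Delta_t$ at $\theta$ is $2J_t(\theta)$ times
\[
\#\{i:\ \sigma_i(\theta)\in I,\ \chi_{F'}(\sigma_i(\theta))\ne\chi_{F'}(\theta)\}
-\delta\chi_{F'}(\theta).
\]
So the minimum is at least $2\vol\partial F'-(2\delta+4\kappa)\vol F'\ge0$. The
bound on $\beta(q)$ follows from \eqref{eq:gap} and Theorem~\ref{thm:main}(1),
with $\omega=2k$.
\end{proof}

\begin{lemma}
\label{lem:net}
Let every instant be within graph distance $r$ of a set $W\subseteq I$. Let
$\mathcal T$ be a family of maps $W\to W$ that move points by graph distance at
most $r$. For a finite subset $F$ of an orbit, put $G=F\cap W$ and
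\[
G^\circ=\{\theta\in G:\ T(\theta)\in G\text{ for all }T\in\mathcal T\}.
\]
If $\vol(G\setminus G^\circ)\ge\iota\vol G$ with $0<\iota\le1$, then
$\vol\partial F\ge c\,\iota\vol F$, where $c>0$ depends only on $k$, $K$ and $r$.
\end{lemma}

\begin{proof}
Degrees and ratios of adjacent weights are bounded. So there is $c_0$ such that
$\vol X\le c_0\vol Y$ whenever each point of $X$ is within distance $r+1$ of
$Y$. A path that leaves $F$ has two consecutive points in some $e(\theta)$ with
$\theta\in\partial F$. Thus a point of $F$ within distance $r$ of
$I\setminus F$ is within distance $r+1$ of $\partial F$. This applies to all
points of $G\setminus G^\circ$, so $\iota\vol G\le c_0\vol\partial F$. Every
point of $F$ is within distance $r$ of $G$ or of $W\setminus F$. Hence
\[
\vol F\le c_0(\vol G+\vol\partial F)\le c_0(c_0+1)\,\iota^{-1}\vol\partial F.
\qedhere
\]
\end{proof}

For constant delays we also need a family of explicit test sets. The group
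$\Lambda=\Z s_1+\dots+\Z s_k$ has a basis $h_0>0,h_1,\dots,h_d$. Write
$s_i=\sum_{j=0}^d\alpha_{ij}h_j$, and set
\[
\nu=\sum_{i=1}^k\sum_{j=1}^d|\alpha_{ij}|,\qquad
N=\Big\lfloor\frac{b-a}{h_0}\Big\rfloor+1.
\]
For $\ell\in\N$ and $t\in[0,h_0)$, define the \emph{box}
\[
Q_\ell(t)=I\cap\Big\{t+\sum_{j=0}^d\alpha_jh_j:\ \alpha_0\in\Z,\
\alpha_1,\dots,\alpha_d\in\{0,\dots,\ell-1\}\Big\}.
\]
It has at most $N\ell^d$ points. A box may meet several orbits. As all weights
are $1$, the sum $\Delta(F,v)$ makes sense for any finite $F\subseteq I$, and
it remains additive over components.

Fix $\theta\in I$. The last $d$ coordinates of $\theta-t$ identify the points
$t\in[0,h_0)\cap(\theta+\Lambda)$ with $\Z^d$. Under this identification,
$\theta\in Q_\ell(t)$ describes a cube of side $\ell$. If $\theta-s_i\in I$,
then $\theta-s_i\in Q_\ell(t)$ describes its translate by
$(\alpha_{i1},\dots,\alpha_{id})$. Counting symmetric differences, we get
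\begin{equation}
\label{eq:count}
\#\{t:\theta\in Q_\ell(t)\}=\ell^d,\qquad
\#\{t:\theta\in\partial Q_\ell(t)\}\le2\nu\ell^{d-1}.
\end{equation}
For bounded Borel $\Phi$ supported on finitely many values of $\theta-t$,
translation invariance gives
\begin{equation}
\label{eq:boxtransport}
\int_0^{h_0}\sum_{\theta\in I\cap(t+\Lambda)}\Phi(t,\theta)\,dt
=\int_I\sum_{t\in[0,h_0)\cap(\theta+\Lambda)}\Phi(t,\theta)\,d\theta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:delays}]
(1) Fixed points of $\sigma_1$ are isolated vertices. The other points form
countably many maximal intervals $U$, each a union of orbits because $\sigma_1$
is increasing. An orbit can accumulate only at fixed points. So one orbit cuts
$U$ into consecutive intervals $U_j$ with
$\sigma_1(U_j)\cap I\subseteq U_{j-1}$. In each $U$, choose a residue class
modulo $q$ for which the union of the corresponding $U_j$ has measure at most
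$|U|/q$. The union $Z$ of all these sets has pieces with at most $q$ points.

Now let $\sigma_1(t)=t-s$. If $qs\ge b-a$, then at most one orbit has more than
$q$ points, so $\beta(q)=0$. Otherwise, put $\tau=\min\{s,b-a-qs\}>0$. If the
pieces of $Z$ have at most $q$ points, then $Z$ contains one of
$t+s,\dots,t+qs$ for each $t\in(a,a+\tau)$. Hence $|Z|\ge\tau$.

(2) We use the following theorem \cite{CFW}. Let a countable amenable group act
on $\R$ by Borel bijections that preserve null sets. Then, off an invariant
Borel null set, its orbit relation is an increasing union of Borel equivalence
relations $E_j$ with finite classes. As in \cite[Lemma~6.3]{Lodha}, we apply it
to the group generated by the affine maps that make up the lags. This group is
solvable, hence amenable.

Let $Z_{j,q}$ be the set of $\theta\in I$ for which $e(\theta)$ is not
contained in one $E_j$-class of at most $q$ points. Its pieces have at most $q$
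points. Since $e(\theta)$ is a finite subset of an orbit of the group,
$\lim_j\lim_q|Z_{j,q}|=0$.

(3) Take $q=N\ell^d$ and the problem built in Theorem~\ref{thm:main}(2).
Condition $(M_q)$ with $v=1$ gives
$\sum_{\theta\in Q_\ell(t)}p(\theta)\le\#\partial Q_\ell(t)$ for almost all
$t$. Integrating, and using \eqref{eq:p}, \eqref{eq:count} and
\eqref{eq:boxtransport}, we obtain
\[
\beta(N\ell^d)\le\int_Ip\le\frac{2\nu(b-a)}{\ell}.
\]
If $d=0$, then $\nu=0$. If $d\ge1$, the upper bound follows because $\beta$ is
nonincreasing and at most $b-a$.

For the lower bound, number the delays so that $s_1$ is the smallest and
$s_1,\dots,s_{d+1}$ are independent over $\mathbb Q$. On $W=[a,a+s_1)$, let
$T_j$ be the rotation by $s_{j+1}$ modulo $s_1$, for $j=1,\dots,d$. If
$\theta\in W$, then $\theta+s_{j+1}\in I$ by the assumption on $b-a$. Any point
of $I$ is brought to $W$ by subtracting $s_1$ a bounded number of times. So
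Lemma~\ref{lem:net} applies to $\mathcal T=\{T_1,\dots,T_d\}$.

These rotations generate a free action of $\Z^d$. By the Loomis--Whitney
inequality \cite{LW}, a nonempty finite set $G\subset\Z^d$ meets at least
$(\#G)^{1-1/d}$ lines parallel to one of the axes. The last point of $G$ on
each such line is not in $G^\circ$. Summing over the orbits of $\Z^d$, we get
$\#(G\setminus G^\circ)\ge q^{-1/d}\#G$ for all $G\subset W$ with $\#G\le q$.
Therefore
\begin{equation}
\label{eq:iso}
\#\partial F\ge c\,q^{-1/d}\,\#F\qquad\text{whenever }\#F\le q,
\end{equation}
and Lemma~\ref{lem:test} gives the lower bound.

(4) Identify $W=[3,7)$ with the unit circle through $z=\exp(\mathrm i\pi t/2)$,
and consider the M\"obius maps
\[
T_1(z)=\frac{z-\varepsilon}{1-\varepsilon z},\qquad
T_2(z)=\mathrm i\,T_1(-\mathrm iz).
\]
On the circle, $T_1(z)=z(1-\varepsilon\bar z)/(1-\varepsilon z)$. It follows
that $\sigma_2$ induces $z\mapsto-T_1(z)$, while $\sigma_1$ induces
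$z\mapsto-\mathrm iz$. Moreover,
\[
\sigma_2'(t)=\frac{1-\varepsilon^2}{|1-\varepsilon z|^2}\in[K_0^{-1},K_0],
\qquad K_0=\frac{1+\varepsilon}{1-\varepsilon}<3,
\]
and $|\sigma_2(t)-t+2|\le\frac4\pi\arcsin\varepsilon<\frac23$. Thus $\sigma_2$
is a lag and $\sigma_2(W)\subset I$. Two points of $I$ that differ by an
integer are at graph distance at most $7$. So the maps in
$\mathcal T=\{T_1^{\pm1},T_2^{\pm1}\}$ move points of $W$ by graph distance at
most $15$, and change weights by a factor at most $K_0$.

We claim that $T_1$ and $T_2$ freely generate a free group. The four maps are
represented by matrices with entries in $\Z[\mathrm i][\varepsilon]$. A
relation says that a product of these matrices is scalar. If this holds for a
transcendental $\varepsilon$, then it holds for all $\varepsilon\in(0,1)$. But
as $\varepsilon\to1$, the map $T_1^{\pm1}$ tends to $\mp1$ uniformly away from
$\pm1$, and $T_2^{\pm1}$ tends to $\mp\mathrm i$ uniformly away from
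$\pm\mathrm i$. Take four small disjoint arcs around these points. For
$\varepsilon$ near $1$, a nonempty reduced word sends a point outside the arcs
into one of them, so it is not the identity. This proves the claim.

A nontrivial M\"obius map has at most two fixed points. Hence, outside
countably many orbits, $\mathcal T$ defines a $4$-regular forest on $W$. Let
$G$ be a finite subset of $W$ in one of the remaining orbits. Root each tree of
the forest induced on $G$, and assign each edge to its endpoint farther from
the root. A vertex receives at most one edge, so
\[
4\vol G^\circ\le\sum_{\text{edges }\{\theta,\theta'\}\subseteq G}
\big(J_t(\theta)+J_t(\theta')\big)\le(1+K_0)\vol G.
\]
Lemma~\ref{lem:net} therefore applies with $\iota=(3-K_0)/4$ to finite sets of
every size. Lemma~\ref{lem:test} with $q=\infty$ finishes the proof.
\end{proof}

\begin{remark}
For the problem of \cite{LST}, with any state delay and any control delay
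$s>0$, we obtain the following. A control $u^*$ is optimal if and only if, for
almost all $t\in I$ with $t<a+s$, the values $v_j=u^*(t+js)$ jointly maximize
\[
\sum_{j\ge0:\ t+js\le b}H(t+js,v_j,v_{j-1}),\qquad v_j\in\Omega,\quad v_{-1}=\psi(t-s).
\]
Within the class $(P)$, no order below $\lceil(b-a)/s\rceil$ suffices.
\end{remark}

For incommensurable constant delays on a long interval, no finite order is
sufficient by itself. Our last theorem shows that a small margin repairs this.
We assume that, for some $L\ge0$,
\begin{equation}
\label{eq:mixed}
|H(t,w)-H(t,w^{i})-H(t,w^{j})+H(t,w^{ij})|\le L\,|w_i-w_i'|\,|w_j-w_j'|
\end{equation}
for all $t\in I$, $w,w'\in\Omega^{k+1}$ and $i\ne j$. The superscripts list the
entries of $w$ that are replaced by those of $w'$. This holds if $\Omega$ is
finite. It also holds if $H$ is $C^2$ in $w$ and the derivatives
$\partial_{w_i}\partial_{w_j}H$, $i\ne j$, are bounded on
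$I\times(\operatorname{conv}\Omega)^{k+1}$.

\begin{theorem}
\label{thm:finite}
Let $u^*$ be an admissible control of $(P)$ with an adjoint function. Suppose that
\begin{enumerate}
\item the control delays are positive constants and \eqref{eq:mixed} holds;

\item for some $\ell\in\N$ and $\kappa\ge0$, for almost all $t\in[0,h_0)$ and
all $v:Q_\ell(t)\to\Omega$,
\begin{equation}
\label{eq:boxtest}
\Delta(Q_\ell(t),v)\ge\kappa\sum_{\theta\in Q_\ell(t)}|v(\theta)-u^*(\theta)|^2.
\end{equation}
\end{enumerate}
Put $\kappa_\ell=2k(k+1)\nu L/\ell$. Then every admissible $u$ satisfies
\[
C[u]-C[u^*]\ge(\kappa-\kappa_\ell)\|u-u^*\|^2,
\]
so $u^*$ is optimal if $\kappa\ge\kappa_\ell$.

Conversely, assume \emph{(1)} and $\Pi=\R^n$. If
$C[u]-C[u^*]\ge\kappa\|u-u^*\|^2$ for some $\kappa>0$ and all controls $u$,
then \eqref{eq:boxtest} holds for every $\ell$, and in particular for an $\ell$
with $\kappa_\ell<\kappa$.
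\end{theorem}

\begin{proof}
Fix $u$ and $\theta\in I$. For $X\subseteq I$, let
\[
\phi_\theta(X)=H(\theta,[u^*](\theta))-H(\theta,[u_X](\theta)).
\]
Let $\zeta_i$ be the decrease of $H(\theta,\cdot)$ when only the $i$th entry of
$[u^*](\theta)$ is replaced by that of $[u](\theta)$. Put
\[
\mu_i=|u(\sigma_i(\theta))-u^*(\sigma_i(\theta))|,\qquad
\tilde\phi_\theta(X)=\phi_\theta(X)-\sum_{i:\,\sigma_i(\theta)\in X}\zeta_i.
\]
Replace the entries indexed by $\{i:\sigma_i(\theta)\in X\}$ in increasing
order. By \eqref{eq:mixed}, the decrease caused by entry $j$ differs from
$\zeta_j$ by at most $L\mu_j\sum_{i<j}\mu_i$. Hence
\[
|\tilde\phi_\theta(X)|\le E(\theta):=\frac{kL}{2}\sum_{i=0}^k\mu_i^2,
\qquad \int_IE\le\frac{k(k+1)L}{2}\|u-u^*\|^2.
\]
Each instant lies in exactly $\ell^d$ boxes. The $\zeta_i$ therefore cancel in
the following sum over $t\in[0,h_0)\cap(\theta+\Lambda)$:
\[
\sum_t\phi_\theta(Q_\ell(t))-\ell^d\phi_\theta(I)
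=\sum_t\big\{\tilde\phi_\theta(Q_\ell(t))
-\chi_{Q_\ell(t)}(\theta)\,\tilde\phi_\theta(I)\big\}.
\]
A term on the right vanishes unless $\theta\in\partial Q_\ell(t)$. By
\eqref{eq:count}, the sum is at most $4\nu\ell^{d-1}E(\theta)$. Integrating
\eqref{eq:boxtest} and using \eqref{eq:boxtransport}, we find
\begin{align*}
\kappa\ell^d\|u-u^*\|^2
&\le\int_0^{h_0}\Delta(Q_\ell(t),u)\,dt
=\int_I\sum_t\phi_\theta(Q_\ell(t))\,d\theta\\
&\le\ell^d\big(\HH[u^*]-\HH[u]\big)+\kappa_\ell\,\ell^d\|u-u^*\|^2.
\end{align*}
Lemma~\ref{lem:integral} gives the first claim.

For the converse, Lemmas~\ref{lem:integral} and~\ref{lem:local} show that the
growth inequality forces $(M_\infty)$ with margin $\kappa$. Summing
\eqref{eq:Mq} over the components of a box gives \eqref{eq:boxtest}.
\end{proof}

\begin{remark}
The order $1/\ell$ of the threshold is optimal when $d\ge1$ and
$b-a\ge\min_is_i+\max_is_i$. Indeed, apply \eqref{eq:iso} with $q=N\ell^d$ and
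Lemma~\ref{lem:test} with $\delta=\kappa=cN^{-1/d}/(3\ell)$. The control $-1$
of $(P_\delta)$ then satisfies \eqref{eq:boxtest}, and \eqref{eq:mixed} holds
with $L=1$, but this control is not optimal.
\end{remark}

% -------------------------------

\section{An illustrative example}
\label{sec:example}

Let $b=1+\sqrt2$, $\Omega=[-1,1]$ and $\Pi=\R$, and consider
\[
\begin{split}
\min\ \ &C[u]=\int_0^bx(t)+\tfrac23u(t)\big\{u(t-1)+u(t-\sqrt2)\big\}\,dt\\
\text{s.t.}\ \ &\dot x(t)=x(t-\sqrt3)+u(t),\\
&x(t)=0\ \text{ for }t\le0,\qquad u(t)=0\ \text{ for }t<0.
\end{split}
\]
The cost is not convex in $u$. The orbits are infinite, since they contain
those of the rotation by $1$ modulo $b$. By Theorems~\ref{thm:main}
and~\ref{thm:delays}, optimality is equivalent to $(M_\infty)$.

The adjoint system is $\dot\eta(t)=1-\eta(t+\sqrt3)\chi_{[0,b-\sqrt3]}(t)$,
with $\eta(b)=0$. Its solution is $\eta=-p$, where
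\[
p(t)=b-t+\tfrac12\big((b-\sqrt3-t)^+\big)^2.
\]
Thus $H(t,w)=-p(t)w_0-\frac23w_0(w_1+w_2)$. For almost all $t$, exactly two of
the points $t\pm1$, $t\pm\sqrt2$ lie in $I$; call them the partners of $t$. In
the sum of Hamiltonians, the coefficient of the value at $t$ is $-p(t)$ minus
$\frac23$ times the sum of the values at its partners. There are three cases.
\begin{enumerate}
\item For $t\in(0,1)$ we have $p(t)>\sqrt2>\frac43$. The best value is $-1$,
whatever the other values are.

\item For $t\in(\sqrt2,2)$ both partners lie in $(0,1)$. When they have value
$-1$, the coefficient is $\frac43-p(t)>0$, and the best value is $1$.

\item For $t\in(1,\sqrt2)$ the points $t$ and $t+1\in(2,b)$ are partners, and
their other partners lie in $(0,1)$. When the latter have value $-1$, the
values $(v,v')$ at $(t,t+1)$ contribute
\[
\big(\tfrac23-p(t)\big)v+\big(\tfrac53-p(t)\big)v'-\tfrac23vv'.
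\]
At $(-1,1)$, $(1,-1)$, $(-1,-1)$ and $(1,1)$, this equals $\frac53$,
$-\frac13$, $2p(t)-3$ and $\frac53-2p(t)$. Since $1<p(t)<\sqrt2$, the unique
maximizer is $(-1,1)$.
\end{enumerate}
So, up to a null set, the only candidate is
\[
u^*(t)=
\begin{cases}
-1,& 0\le t<\sqrt2,\\
1,& \sqrt2\le t\le b.
\end{cases}
\]
It satisfies $(M_\infty)$. Indeed, given a finite modification, first restore
the values in $(0,1)$, and then those in cases (2) and (3). No step decreases
the sum of Hamiltonians. Hence $u^*$ is the unique optimal control. Since $f^0$
is linear and $C[0]=\HH[0]=0$, identity \eqref{eq:identity} gives $C=-\HH$, and
\[
C[u^*]=-\frac52-\frac{\sqrt2}{3}-\frac{(1+\sqrt2-\sqrt3)^3}{6}\simeq-3.0243.
\]

The one-point condition does not identify this solution. For
$t\in(\sqrt2-\frac13,\sqrt2)$ we have $1<p(t)<\frac43$, so the pair $(1,-1)$ in
case (3) cannot be improved by changing one entry. Using this pair for those
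$t$ gives a control that satisfies $(M_1)$ and has cost $C[u^*]+\frac23$.

% -------------------------------

\section{Conclusion}
\label{sec:conclusion}

For state-linear problems under Assumption~\ref{assump}, the splitting number
$\beta(q)$ decides whether the $q$-point maximality condition is sufficient,
and measures its worst error up to the factor $k+1$. What governs the
sufficiency of $(M_\infty)$ is therefore hyperfiniteness of the delay graph.
This property holds for all constant and piecewise affine delays, commensurable
or not, but an arbitrarily small analytic perturbation can destroy it. Our
general converse uses a cost that is measurable in time. We do not know whether
every non-hyperfinite family of lags admits a counterexample with continuous
data, as the one in Theorem~\ref{thm:delays}(4) does.

% -------------------------------

\end{document}
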